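# No Local Pivot Rule Makes the Convex Simplex Method Polynomial

Claude

*Autonomous unpublished manuscript*

Zangwill's convex simplex method minimizes a convex function under linear constraints by means of the simplex tableau. This paper shows that no local rule for selecting the entering variable bounds the number of its pivots by a polynomial. A rule is local if it learns about the objective only along the segments already searched. It may be randomized and may have unlimited memory and computing power. We give a nondegenerate polytope of dimension $d$, with $n=O(d^{5/4})$ variables, on which every local rule, for some smooth convex objective, makes $2^{\Omega(d^{1/4})}$ pivots with high probability without halving its initial error. Each of these iterations is an ordinary simplex step between adjacent vertices, so neither zigzagging nor cycling is involved. The random facet rule limits the expected length of such an initial run of simplex steps to $2^{O(\sqrt{n\log n})}$. Our objectives are presented by an oracle and are not claimed to have short descriptions. Rules that evaluate the objective away from the path are not covered.

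## Background

Zangwill [17] designed the convex simplex method, abbreviated CSM, to stay as close as possible to the linear simplex method, abbreviated LSM. He proved convergence under boundedness and anti-cycling assumptions, and he hoped that the devices which make the LSM efficient would carry over. The chief such device is the rule for selecting the variable to change. Can any rule make the CSM efficient?

A count of iterations says little about this question. A narrow quadratic valley in two variables forces arbitrarily many short steps, but that defect is cured by minimizing over the current face more intelligently. The part of the work that belongs to the simplex approach itself is the number of pivots.

For the LSM, superpolynomial lower bounds are known for many individual rules, including randomized rules and rules with memory [2, 6, 11]. They are also known for some classes of deterministic rules [3]. Disser and Mosis [4] and Bach, Disser, Huiberts and Mosis [1] obtained exponential bounds for all rules of an active-set method by admitting nonlinear objectives. Their problems are not convex programs; in [1] a convex function is *maximized*. Both constructions leave only one improving edge at each vertex of a long path.

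That approach is closed in convex minimization. If $x_s$ is the only improving variable at a nondegenerate vertex, then the vertex is optimal on the facet $x_s=0$, and $x_s$ stays positive ever after. Hence at most $n$ steps from vertices can be forced. A lower bound must offer the rule many choices and defeat it whichever it takes.

The closest results of that kind concern abstractions of linear programming, in which the subexponential algorithms of Kalai [10] and of Matoušek, Sharir and Welzl [12] operate. Gärtner [7] proved an exponential bound for deterministic algorithms in a model with no underlying polytope. For acyclic unique sink orientations of the $d$-cube, Schurr and Szabó [16] proved a nearly quadratic deterministic bound, and Matoušek and Szabó [13] proved the bound $2^{\Omega(d^{1/3})}$ for the random edge rule. A recent paper [5] proves $d^{\Omega(\log d)}$ for all randomized algorithms. Those algorithms may inspect any vertex, but they see only the directions of its edges.

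We prove the bound $2^{\Omega(d^{1/4})}$ for all randomized local rules of the CSM. Our rules are confined to their path, but there they see the objective with all its derivatives. To our knowledge this is the first bound exponential in a power of the dimension that holds for all such rules in convex minimization. The restriction to local rules is natural here. Zangwill's rule is local, and for linear objectives every rule is local, since one gradient reveals the whole cost vector.

Two ideas are borrowed. Randomizing a subproblem afresh, so that it must be solved twice, is the idea of [13]. Hiding an objective in a maximum of affine functions and smoothing it locally is standard in oracle complexity [8, 14].

## Overview of the Construction

Consider the problem

$$\text{(P)}\qquad \text{Min } f(x)\quad\text{subject to}\quad Ax=b,\quad x\ge 0,$$

where $f$ is convex and continuously differentiable and $A$ is $m\times n$ of rank $m$. Let $X$ be the feasible set and $d=n-m$. Throughout, $X$ is bounded and nondegenerate, meaning that each vertex has exactly $m$ positive components.

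At a vertex $v$, fix the improving variables at zero. By convexity $v$ is optimal on the resulting face, so the method never returns to that face. We say that the face is *spent*. Lemma 1 will show that this is essentially the only restriction convexity imposes. A rule can enlarge the spent face by optimizing over more and more variables, and our task is to shrink it again many times.

We take $X$ to be a product of polygons, called blocks. The run is divided into phases. In each phase every block has a target vertex, and the improving moves are those that bring a block nearer its target. A block on target contributes its whole polygon to the spent face. Any other block contributes at most one side. Drawing new targets therefore shrinks the spent face.

Since $f$ has no memory, the vertex itself must show which phase is in force. Each phase therefore has a small hidden sample of blocks, and it ends when a prescribed fraction of the sample is on target. The sampled blocks keep their targets as evidence that this test was passed, and most other blocks receive new targets.

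Evidence for exponentially many tests cannot be kept at once. The tests are accordingly placed on a binary tree of height $h$, and passing a test releases the samples of its two children. At most $h$ samples are held at any time, although there are $2^h-1$ phases.

It remains to ensure that no spent face contains a vertex belonging to a later phase. For this purpose the prescribed fraction increases with height in the tree. The rule cannot see the samples, so it places about the same fraction of each on target. It thus passes the current test before its spent face is large enough to reach a higher one. The polygons have many sides, so that a single side seldom contains a future target by accident.

## Mathematical Statement of the Method and the Construction

On iteration $k$ the CSM has a feasible point $x^k$, a basis $B$ and a tableau $T$. The first point $x^1$ is a vertex.

*Step 1.* Form the relative costs $c=\nabla f(x^k)-T'\nabla f(x^k)_B$. A nonbasic variable $x_s$ is *eligible* if $c_s<0$, or if $c_s>0$ and $x_s^k>0$. If none is eligible, stop.

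*Step 2.* Select an eligible variable.

*Step 3.* Change it in the downhill direction, adjusting only basic variables, and let $z^k$ be the last feasible point so obtained. Let $x^{k+1}$ minimize $f$ on $[x^k,z^k]$. Pivot if $x^{k+1}=z^k$ and a basic variable blocked the move.

An iteration is a *simplex step* if $x^k$ is a vertex and $x^{k+1}=z^k$. It is then a nondegenerate pivot to an adjacent vertex.

A rule for Step 2 is *local* if its choice depends only on $A$, $b$, the previous course of the run, a random seed independent of $f$, and the germs of $f$ at $x^1$ and at the points of the segments $[x^t,z^t]$, $t<k$. The germ at a point is the restriction of $f$ to an arbitrarily small neighborhood of it. It includes the value and all derivatives. Selection by largest relative cost, steepest edge, least index, least frequent entry, random edge or random facet is local.

Our first lemma turns combinatorial data into a convex objective. Let $G$ be a set of vertices and $R$ a positive integer. Give each $v\in G$ a *rank* $\rho(v)\in\{1,\dots,R\}$, and split its nonbasic indices into two sets $I(v)$ and $J(v)$. Put

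$$F(v)=\{x\in X\mid x_j=0 \text{ for all } j\in I(v)\}.$$

The condition needed is

$$u,v\in G,\quad u\ne v,\quad u\in F(v)\quad\Longrightarrow\quad \rho(u)<\rho(v). \tag{1}$$

A pair $(v,z)$ of vertices in $G$ is an *arc* if $z$ is the neighbor of $v$ reached by increasing some $x_s$ with $s\in I(v)$, and $v\in F(z)$.

Let $M$ be the maximum of $\sum_j x_j$ on $X$, and define

$$\ell_v(x)=1-\frac{\rho(v)}{R}-2\sum_{j\in I(v)}x_j+\frac1{2RM}\sum_{j\in J(v)}x_j. \tag{2}$$

Fix an even, infinitely differentiable probability density $\kappa$ on $\mathbb R^n$, supported where $\|x\|_1\le\varepsilon=1/(20R)$. With $*$ denoting convolution, put

$$f=\kappa*\max_{v\in G}\ell_v. \tag{3}$$

**Lemma 1.** *Suppose that the vertices of $X$ are integral, that (1) holds, and that some $v^*\in G$ has $I(v^*)=\emptyset$ and $\rho(v^*)=R$. Then:*

*a) $f$ is convex and infinitely differentiable, with first partial derivatives in $[-2,2]$. On $X$ it satisfies $0\le f\le1$, and it vanishes exactly at $v^*$.*

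*b) $f=\ell_v$ near each $v\in G$, and the indices eligible at $v$ are exactly those in $I(v)$.*

*c) If $(v,z)$ is an arc, then $f=\kappa*\max(\ell_v,\ell_z)$ near $[v,z]$, and $f$ decreases strictly from $v$ to $z$.*

*Proof.* Write $\gamma=1/(2R)$. On $X$ the last term of (2) lies in $[0,\gamma]$. By integrality,

$$\ell_u(v)\le 1-2+\gamma\le-\gamma\qquad\text{for every vertex } v\notin F(u). \tag{4}$$

Let $u,v\in G$ be distinct. If $v\notin F(u)$, then (4) gives $\ell_u(v)\le\ell_v(v)-\gamma$, because $\ell_v(v)\ge0$. If $v\in F(u)$, then $\rho(u)\ge\rho(v)+1$, which gives the same inequality.

Now let $(v,z)$ be an arc with entering variable $x_s$. The segment $[v,z]$ lies in $F(z)$, and on it

$$\ell_v=1-\rho(v)/R-2x_s,\qquad \ell_z\ge 1-\rho(z)/R\ge0.$$

For any other $u\in G$ there are three cases.

*Case A.* Neither $v$ nor $z$ is in $F(u)$. By (4), $\ell_u\le-\gamma\le\ell_z-\gamma$ on the segment.

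*Case B.* $z\in F(u)$. Then $\rho(u)>\rho(z)$, so again $\ell_u\le\ell_z-\gamma$ on the segment.

*Case C.* $v\in F(u)$ and $z\notin F(u)$. Only $x_s$ is zero at $v$ and positive at $z$, so $s\in I(u)$. Also $\rho(u)>\rho(v)$. Hence $\ell_u\le\ell_v-\gamma$ on the segment.

The coefficients of the variables in (2) are at most 2 in absolute value. A displacement of 1-norm at most $2\varepsilon$ therefore changes the difference of two such functions by at most $8\varepsilon<\gamma$. Thus the maximum in (3) equals $\ell_v$ within distance $2\varepsilon$ of $v$, and equals $\max(\ell_v,\ell_z)$ within distance $2\varepsilon$ of an arc. Convolution with $\kappa$ preserves affine functions, so the formulas in b) and c) follow.

Since $\ell_v$ involves no basic variable, its coefficients are the relative costs at $v$. This proves b). Both $\ell_v$ and $\ell_z$ have negative slope in the direction $z-v$, the latter because the leaving index belongs to $J(z)$. Their smoothed maximum therefore has negative slope, which proves c).

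Convexity, smoothness and the bound on the derivatives follow from (3). On $X$ we have $f\le1-1/R+\gamma+2\varepsilon\le1$. Finally $f\ge\kappa*\ell_{v^*}=\ell_{v^*}$, which is positive on $X$ except at $v^*$, and $f(v^*)=0$ by b). Q.E.D.

### The Constraints

For an integer $h\ge60$ set

$$\delta=\frac1{7h},\qquad q=14h,\qquad r=49h^3,\qquad \nu=36hr. \tag{5}$$

One block consists of nonnegative variables $x_0,\dots,x_{q-1}$ subject to

$$x_{t-1}-2x_t+x_{t+1}=2\quad(2\le t\le q-2),\qquad 2x_0-(q-4)x_1+(q-2)x_2=2(q-2).$$

The solutions of these $q-2$ equations are

$$x_0=(q-1)\alpha-\beta,\qquad x_t=\beta-(2t-1)\alpha+t(t-1)\quad(1\le t\le q-1).$$

These are the slacks of the sides of the polygon with vertices $(\alpha,\beta)=(u,u^2)$, $u=0,\dots,q-1$. At vertex $u$ they are the integers $x_0=u(q-1-u)$ and $x_t=(u-t)(u-t+1)$, of which exactly two vanish.

Let $X$ be the product of $\nu$ such blocks. It is nondegenerate and has integral vertices, with $n=q\nu$ and $d=2\nu$. We now write a vertex as $v=(v_1,\dots,v_\nu)$, where $v_i$ is the position of block $i$ modulo $q$. A simplex step changes one position by $\pm1$.

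### The Tests

Take a complete binary tree with leaves at height 1 and root at height $h$. Number its $L=2^h-1$ nodes in postorder: left subtree, right subtree, root.

Let $S(p)$ be the set of nodes $a<p$ whose parent is numbered $p$ or more. Equivalently, $S(p)$ consists of the children of $p$ and the left siblings of $p$ and of its ancestors. Hence $S(1)=\emptyset$, $|S(p)|\le h$, and $S(p+1)$ arises from $S(p)$ by deleting the children of $p$ and adding $p$. Two further facts will be used:

$$\text{if } p<p',\ \text{then } S(p') \text{ contains } p \text{ or an ancestor of } p; \tag{6}$$

$$\text{if } a \text{ is the ancestor } j\ge1 \text{ levels above } p,\ \text{then}\quad |S(p)\setminus S(a)|\le j+2,\quad |S(a)\setminus S(p)|\le2. \tag{7}$$

For (6), take the highest node numbered below $p'$ on the path from $p$ to the root. For (7), note that the left siblings of $a$ and of its ancestors lie in both sets.

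For $p=1,\dots,L$ in turn, draw first a *target* vertex $w^p$ and then a *sample* $Q_p$, as follows. Let $W_p$ be the set of blocks occurring in no $Q_a$ with $a\in S(p)$.

1. If block $i$ occurs in $Q_a$ with $a\in S(p)$, put $w_i^p=w_i^a$. For $i\in W_p$, draw the positions $w_i^p$ independently and uniformly.
2. Let $Q_p$ be a list of $r$ independent uniform draws from $W_p$, with repetitions allowed.

By induction the samples belonging to $S(p)$ are pairwise disjoint, so the first prescription is consistent. Moreover,

$$|W_p|\ge\nu-hr=35hr. \tag{8}$$

The *score* $\sigma_p(v)$ is the fraction of entries $i$ of $Q_p$ for which $v_i=w_i^p$. The vertex $v$ *passes* $p$ if

$$\sigma_p(v)\ge\theta_p,\qquad\text{where } \theta_p=6\delta\cdot\text{height}(p).$$

Note that $\theta_p+\delta\le1$.

### The Objective

For any vertex $v$, let $D_p(v)\le n/2$ be the sum over the blocks of the cyclic distance from $v_i$ to $w_i^p$. Let $I_p(v)$ be the set of nonbasic indices whose simplex step reduces $D_p$. Let $F_p(v)$ be the face on which these variables vanish.

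Since $q$ is even, the factor of $F_p(v)$ in block $i$ is

- the whole polygon, if $v_i=w_i^p$;
- the single vertex $v_i$, if $v_i$ is opposite $w_i^p$;
- otherwise, the side joining $v_i$ to its neighbor farther from $w_i^p$.

In each case,

$$v_i \text{ is the unique vertex of its factor nearest to } w_i^p. \tag{9}$$

Call $v$ a *$p$-state* if it passes every node of $S(p)$, and no vertex of $F_p(v)$ passes $p$ or an ancestor of $p$. For a $p$-state put

$$I(v)=I_p(v),\qquad \rho(v)=pn-D_p(v). \tag{10}$$

Let $R=2Ln$. Let $G$ consist of all the states together with $v^*=w^L$, where $I(v^*)=\emptyset$ and $\rho(v^*)=R$. Lemma 2 below shows that these assignments are unambiguous. The random objective $f$ is given by (3).

For any vertex $v$, whether or not it is a state, write $\ell_{p,v}$ for the function (2) formed with the data (10). It depends only on $p$, $v$ and $w^p$.

## Lower Bound Proof

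**Theorem 1.** *For every integer $h\ge60$ there are integral $A,b$, with $n=24696h^5$ variables and entries at most $28h$ in absolute value, that define a nondegenerate polytope $X$ of dimension $d=3528h^4$. There is also a distribution on finitely many objectives with the following properties.*

*a) Each objective is convex and infinitely differentiable, has first partial derivatives in $[-2,2]$, and satisfies $0\le f\le1$ on $X$. It attains the optimal value 0 at a single point, which is a vertex.*

*b) Fix any starting vertex and any local rule. With probability at least $1-2^{-h}$, the first $2^h-2$ iterations of the CSM are simplex steps, and after them $f$ is still at least $1/2$.*

*Consequently, for each starting vertex and local rule there is one fixed objective for which b) holds with the probability taken over the rule's seed alone.*

*Proof.* By Lemma 2, which follows, Lemma 1 applies to every outcome of the draws. This gives a). It suffices to prove b) for each fixed seed, and the last assertion then follows by averaging. We therefore treat the rule as deterministic.

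We first run the rule on simulated information. A *record* is a path of vertices starting at $x^1$, each labelled with an affine function. To show the rule a record is to give it the first label as the germ at $x^1$, and $\kappa*\max(\ell,\ell')$ as the germ along each edge whose ends have labels $\ell,\ell'$.

Start with $y^1=x^1$, labelled $\ell_{1,y^1}$. For $p=1,\dots,L$, suppose that the record ends at $y^p$ with label $\ell_{p,y^p}$, and proceed as follows.

At the current last vertex $v$, show the rule the record and take the simplex step it selects. Should it fail to select a member of $I_p(v)$, use the least member. Label the new vertex $z$ with $\ell_{p,z}$. Continue until $w^p$ is reached, which takes $D_p(y^p)\le n/2$ steps. Call this path from $y^p$ to $w^p$ the *trial walk* of phase $p$.

Let $y^{p+1}$ be the first vertex of the trial walk that passes $p$. It exists because $w^p$ passes $p$. Discard the part of the record after $y^{p+1}$. If $p<L$, relabel $y^{p+1}$ with $\ell_{p+1,y^{p+1}}$. If $p=L$, discard $y^{p+1}$ also, and call what remains the *final record*.

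The simulation has two essential properties. The vertex $y^p$ is determined by the draws made before $w^p$. The whole trial walk of phase $p$ is determined by the draws made before $Q_p$.

Let $\pi_p(v)$ be the fraction of the blocks of $W_p$ in which $v$ agrees with $w^p$. Let $\hat y^p$ be the first vertex of the trial walk with $\pi_p\ge\theta_p+\delta$. Phase $p$ is *regular* if the following hold.

(R1) The vertex $y^p$ does not pass $p$.

(R2) The vertex $\hat y^p$ passes $p$.

(R3) If $v$ is on the trial walk and $\pi_p(v)<\theta_p+\delta$, then no vertex of $F_p(v)$ passes a proper ancestor of $p$.

By Lemma 4, all phases are regular with probability at least $1-2^{-h}$. Suppose that they are. By Lemma 3, the final record then consists of at least $L$ states. Each carries its own function (2) as label, and consecutive states form arcs.

We claim that the actual run on $f$ follows the final record. Suppose that it has done so up to a vertex $v$ other than the last. By Lemma 1 b) and c), the germs it has seen are exactly those shown in the simulation at that point. The rule therefore makes the same selection. This selection is eligible for $f$, so it belongs to $I(v)$ and was not overridden in the simulation. The selected edge is an arc, and by Lemma 1 c) its far end is the unique minimizer in Step 3. The iteration is thus a simplex step to the next vertex of the record, and the claim follows by induction.

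The run therefore begins with at least $L-1=2^h-2$ simplex steps through states. Every state has rank at most $Ln=R/2$, and hence has objective value at least $1/2$. Q.E.D.

**Lemma 2.** *For every outcome of the draws, no vertex is a $p$-state for two values of $p$, the vertex $v^*$ is not a state, and (1) holds.*

*Proof.* Let $v$ be a $p$-state, and let $u\in F_p(v)$ be a $p'$-state. If $p'>p$, then by (6) the vertex $u$ passes $p$ or an ancestor of $p$. This contradicts the definition of a $p$-state. Thus $p'\le p$, and taking $u=v$ proves the first assertion.

If $p'<p$, then $\rho(u)\le(p-1)n<pn-n/2\le\rho(v)$. If $p'=p$ and $u\ne v$, then $D_p(u)>D_p(v)$ by (9), and again $\rho(u)<\rho(v)$.

The vertex $v^*$ passes the root, so it lies in $F_p(v)$ for no $p$-state $v$. In particular it is not a state. Its rank exceeds every other rank, so (1) also holds for the pairs that involve it. Q.E.D.

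**Lemma 3.** *Suppose that all phases are regular. Then each phase contributes at least one vertex to the final record, each vertex labelled in phase $p$ is a $p$-state, and consecutive vertices form arcs.*

*Proof.* The vertices that keep a label of phase $p$ are those of its trial walk strictly before $y^{p+1}$. By (R1) they include $y^p$.

Every vertex of the trial walk passes all of $S(p)$. This is vacuous for $y^1$. Suppose that it holds for $y^p$. For $a\in S(p)$, the targets $w^p$ and $w^a$ agree on $Q_a$, and the trial walk never moves a block that is on target. Hence $\sigma_a$ does not decrease along the walk. When $p<L$, the vertex $y^{p+1}$ therefore passes all of $S(p)\cup\{p\}$, which contains $S(p+1)$. This completes the induction.

Let $v$ precede $y^{p+1}$ on the trial walk. It does not pass $p$. By (9), a vertex of $F_p(v)$ agrees with $w^p$ only in blocks where $v$ does, so it does not pass $p$ either. By (R2), $y^{p+1}$ comes no later than $\hat y^p$, and so $\pi_p(v)<\theta_p+\delta$. Now (R3) shows that $v$ is a $p$-state.

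Let $z$ follow $v$ in the final record, and let $i$ be the block that moves. The entering index lies in $I_p(v)=I(v)$. It remains to show that $v\in F(z)$.

If $z$ belongs to phase $p$, then $v_i$ is a neighbor of $z_i$ farther from the target, and so $v\in F_p(z)$. Otherwise $z=y^{p+1}$, and the move raised $\sigma_p$. Then $i$ occurs in $Q_p$ and $z_i=w_i^p$. Since $p\in S(p+1)$, we also have $z_i=w_i^{p+1}$. The factor of $F_{p+1}(z)$ in block $i$ is thus the whole polygon, and $v\in F_{p+1}(z)$. Q.E.D.

**Lemma 4.** *All phases are regular with probability at least $1-2^{-h}$.*

*Proof.* We use Hoeffding's inequality [9]. The average of $N$ independent random variables with values in $[0,1]$ exceeds its expectation by $\delta$ or more with probability at most $e^{-2\delta^2N}$, and the same bound holds for a shortfall. For $N\ge r$ this probability is at most $\zeta=e^{-2h}$.

We begin with a general estimate. Fix a node $a$ and condition on all draws made before $w^a$. Let $F$ be a face determined by those draws. Let $\lambda$ be the fraction of the blocks of $W_a$ in which the factor of $F$ is the whole polygon. Then

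$$\Pr\{\text{some vertex } u \text{ of } F \text{ has } \sigma_a(u)\ge\lambda+3\delta\}\le2\zeta. \tag{11}$$

To prove (11), call $i\in W_a$ *exposed* if $w_i^a$ belongs to the factor of $F$ in block $i$. These events are independent. Where the factor is not the whole polygon, the probability of exposure is at most $2/q=\delta$. Except with probability $\zeta$, the exposed fraction of $W_a$ is therefore below $\lambda+2\delta$. Given such a target $w^a$, the exposed fraction of $Q_a$ is below $\lambda+3\delta$, again except with probability $\zeta$. Only exposed entries contribute to the score of a vertex of $F$, and (11) follows.

For (R1), apply (11) with $a=p$ and $F=\{y^p\}$. Here $\lambda=0$ and $3\delta<\theta_p$. Thus (R1) fails with probability at most $2\zeta$.

For (R2), condition on the draws made before $Q_p$. They determine $\hat y^p$, whose score is then an average of $r$ independent indicators with expectation at least $\theta_p+\delta$. Thus (R2) fails with probability at most $\zeta$.

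For (R3), fix a step number on the trial walk and the ancestor $a$ that is $j\ge1$ levels above $p$. Since $a>p$, the vertex $v$ at that step and its face $F=F_p(v)$ are determined before $w^a$ is drawn. Suppose that $\pi_p(v)<\theta_p+\delta$. By (7),

$$|W_a\setminus W_p|\le(j+2)r,\qquad |W_p|\le|W_a|+2r.$$

The number of blocks of $W_a$ in which $v$ agrees with $w^p$ is therefore at most

$$\pi_p(v)|W_p|+(j+2)r\le\pi_p(v)|W_a|+(j+4)r.$$

By (8), $r/|W_a|\le\delta/5$. Hence

$$\lambda+3\delta\le\theta_p+4\delta+(j+4)\delta/5\le\theta_p+5j\delta<\theta_a.$$

By (11), $F_p(v)$ contains a vertex passing $a$ with probability at most $2\zeta$.

A trial walk has at most $n/2+1$ vertices, and $p$ has at most $h-1$ proper ancestors. So phase $p$ is irregular with probability at most $[3+(h-1)(n+2)]\zeta\le hn\zeta$. Summing over the phases gives at most

$$2^hhn\,e^{-2h}=2^{-h}\cdot24696h^6(4/e^2)^h.$$

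The factor multiplying $2^{-h}$ is less than 1 at $h=60$ and decreases thereafter. Q.E.D.

The next theorem shows that the exponent $n^{1/5}$ in Theorem 1 cannot be raised beyond order $\sqrt{n\log n}$. The rule and its analysis are those of Kalai [10] and of Matoušek, Sharir and Welzl [12]. We check that convexity can replace linearity.

**Theorem 2.** *There is a randomized local rule with the following property. For every bounded nondegenerate problem (P) with $n\ge2$ and every starting vertex, the expected number of simplex steps before the CSM stops or first takes a step of another kind is at most $n^2\exp(3\sqrt{n\ln n})$.*

*Proof.* Define a recursive procedure for a face $F$ and a vertex $v$ of $F$. If $F=\{v\}$, return $v$. Otherwise choose uniformly one of the $j=\dim F$ nonbasic variables at $v$ that are not identically zero on $F$, say $x_s$. Apply the procedure to $F'=F\cap\{x_s=0\}$ and $v$, obtaining $u$. If $x_s$ is not eligible at $u$, return $u$. If it is eligible, select it. Should the iteration not be a simplex step, the count ends. Otherwise apply the procedure to $F$ and the new vertex $u'$.

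By induction, a vertex returned for $F$ has no eligible variable that can move within $F$. By convexity it minimizes $f$ on $F$.

Call $x_i$ *live* for $(F,v)$ if it is not identically zero on $F$ and

$$\mu_i=\min\{f(x)\mid x\in F,\ x_i=0\}\le f(v),$$

where an empty minimum is $+\infty$. The $j$ candidates for $x_s$ are live. Let $\Phi(j,t)$ be one plus the largest expected number of simplex steps in a call of dimension $j$ with at most $j+t$ live variables.

The first recursive call has at most $(j-1)+t$ live variables. List the candidates in nonincreasing order of $\mu_i$. If $x_s$ is the $l$th, then $f(u')<f(u)=\mu_s$, so the first $l$ candidates are not live in the second call. No new variable becomes live, and so the second call can occur only if $l\le t$. Hence

$$\Phi(j,t)\le\Phi(j-1,t)+\frac1j\sum_{l=1}^{\min(j,t)}\Phi(j,t-l). \tag{12}$$

Let $a$ be a positive integer. No vertex is repeated, so $\Phi(j,t)\le n^a$ for $j\le a$. For $j\ge a$, induction in (12) gives

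$$\Phi(j,t)\le n^a\binom ja(1+1/a)^t,$$

because $\sum_{l\ge1}(1+1/a)^{-l}=a$ and $\binom{j-1}a+\frac aj\binom ja=\binom ja$. The call on $X$ thus makes at most $n^{2a}e^{n/a}$ simplex steps in expectation. Take $a=\lceil\sqrt{n/\ln n}\,\rceil$. Q.E.D.

## Some Remarks

a) The problems of Theorem 1 need few gradient evaluations if these may be made anywhere in $X$. Since $0\le f\le1$ there, the center of gravity method reaches error $\epsilon\le1/2$ with $O(d\log(1/\epsilon))$ evaluations [14]. The exponential cost comes from learning about $f$ only along the simplex path.

b) Theorem 1 uses only the behavior of the CSM at vertices. It therefore holds for any method which, at a vertex, releases one constraint with a negative multiplier by a local rule and then minimizes along the resulting edge. Rosen's gradient projection method [15] with exact line search is one example. Better minimization within faces cannot help, since the path never leaves the edges during the steps counted. Methods that release several constraints at once are not covered.

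c) Locality is used in an essential way. A rule that evaluates $f$ at neighboring vertices before moving, as the exact greatest improvement rule does, is not local. Such evaluations could reveal which step completes a test, and the proof does not apply to them. Also, our objectives have large curvature and exponentially many pieces, and we do not claim that they are monotone on edges away from the run. The theorem gives no lower bound for linear or quadratic objectives.

d) Lemma 1 also shows that the abstract objective functions of [10] are convex objectives. Order the vertices of a nondegenerate rational polytope so that in each face the best vertex is the only one without a better neighbor. Scale $b$ to make the vertices integral. Take $G$ to be all vertices, ranked from worst to best, and let $I(v)$ index the edges to better neighbors. Then $v$ is the best vertex of $F(v)$, so (1) holds, and every improving edge is an arc. The CSM on (3) is therefore exactly the simplex method on the given order. Since a cube is a transportation polytope with two sources, the bounds of [5, 13] carry over to convex transportation problems, for the rules to which they apply that use only the signs of the relative costs.

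## An Example

A small transportation problem illustrates Lemma 1 and the effect of hidden information. Let two sources each supply 3 units, and let three destinations demand 1, 1 and 4. The feasible set is a square, whose vertices we name by $(x_{11},x_{12})$. Here $M=6$, and we take $R=4$.

| Vertex | Rank | Eligible variables | Function (2) |
|---|---|---|---|
| $(0,0)$ | 1 | $x_{11},\,x_{12}$ | $\tfrac34-2x_{11}-2x_{12}$ |
| $(1,0)$ | 2 | $x_{12}$ | $\tfrac12-2x_{12}+x_{21}/48$ |
| $(1,1)$ | 3 | $x_{21}$ | $\tfrac14-2x_{21}+x_{22}/48$ |
| $(0,1)$ | 4 | none | $(x_{11}+x_{22})/48$ |

The spent faces are, in order, the starting vertex, the side $x_{12}=0$, the side $x_{21}=0$, and the whole square. Thus (1) holds.

With the objective (3), selecting $x_{12}$ at $(0,0)$ reaches the optimum in one pivot. Selecting $x_{11}$ forces three pivots around the square. Exchanging the first two destinations gives a second objective, identical to the first near $(0,0)$, for which the two selections have the opposite effects. No local rule can tell the two apart before its first move. Every deterministic local rule therefore takes three pivots on one of them, whereas the LSM never takes more than two on this square.

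## References

1. BACH, E., DISSER, Y., HUIBERTS, S. AND MOSIS, N., "An Unconditional Lower Bound for the Active-Set Method in Almost-Linear Programming," arXiv:2507.16648. Preliminary version in *Proc. SODA*, 2026.
2. DISSER, Y., FRIEDMANN, O. AND HOPP, A. V., "An Exponential Lower Bound for Zadeh's Pivot Rule," *Mathematical Programming*, Vol. 199, 2023, pp. 865–936.
3. DISSER, Y., LOHO, G., MAAT, M. AND MOSIS, N., "Lower Bounds for Ranking-Based Pivot Rules," arXiv:2512.16684. Preliminary version in *Proc. STACS*, 2026.
4. DISSER, Y. AND MOSIS, N., "An Unconditional Lower Bound for the Active-Set Method on the Hypercube," *Proc. IPCO*, 2025; arXiv:2502.18019.
5. "Finding the Sink of an Acyclic Unique Sink Orientation Takes Superpolynomial Time," arXiv:2612.37748, 2026.
6. FRIEDMANN, O., HANSEN, T. D. AND ZWICK, U., "Subexponential Lower Bounds for Randomized Pivoting Rules for the Simplex Algorithm," *Proc. STOC*, 2011, pp. 283–292.
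7. GÄRTNER, B., "A Subexponential Algorithm for Abstract Optimization Problems," *SIAM J. Computing*, Vol. 24, 1995, pp. 1018–1035.
8. GUZMÁN, C. AND NEMIROVSKI, A., "On Lower Complexity Bounds for Large-Scale Smooth Convex Optimization," *J. Complexity*, Vol. 31, 2015, pp. 1–14.
9. HOEFFDING, W., "Probability Inequalities for Sums of Bounded Random Variables," *J. Amer. Statist. Assoc.*, Vol. 58, 1963, pp. 13–30.
10. KALAI, G., "A Subexponential Randomized Simplex Algorithm," *Proc. STOC*, 1992, pp. 475–482.
11. KLEE, V. AND MINTY, G. J., "How Good Is the Simplex Algorithm?" in *Inequalities III*, O. Shisha (ed.), Academic Press, New York, 1972, pp. 159–175.
12. MATOUŠEK, J., SHARIR, M. AND WELZL, E., "A Subexponential Bound for Linear Programming," *Algorithmica*, Vol. 16, 1996, pp. 498–516.
13. MATOUŠEK, J. AND SZABÓ, T., "Random Edge Can Be Exponential on Abstract Cubes," *Advances in Mathematics*, Vol. 204, 2006, pp. 262–277.
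14. NEMIROVSKI, A. S. AND YUDIN, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
15. ROSEN, J. B., "The Gradient Projection Method for Nonlinear Programming. Part I. Linear Constraints," *J. Soc. Indust. Appl. Math.*, Vol. 8, 1960, pp. 181–217.
16. SCHURR, I. AND SZABÓ, T., "Finding the Sink Takes Some Time," *Discrete and Computational Geometry*, Vol. 31, 2004, pp. 627–642.
17. ZANGWILL, W. I., "The Convex Simplex Method," *Management Science*, Vol. 14, No. 3, 1967, pp. 221–238.
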